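# Learning What Validation Costs: Minimax Oracle Guarantees for Out-of-Fold Stacking

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-fold stacking lets a learning system include candidates of doubtful quality, such as learners guided by language-model priors, because validation decides their weight. For $n$ observations, $K$ folds and $L$ candidates, Zhang et al. (2026) bound the excess risk over the best convex combination by $O(\sqrt{K\log(LK/\delta)/n})$ with probability $1-\delta$. We determine the minimax order of this excess risk jointly in $n$, $K$, $L$, $\delta$ and the curvature of the loss, and show that ordinary stacking attains it. For squared and logistic loss we obtain $O(K(L+\log(1/\delta))/n)$, with leading constant one and for arbitrary bounded base learners. For nonsmooth losses of vector predictions, a further logarithmic factor appears. A single validation split does not incur this factor, yet no out-of-fold meta-learner can avoid it. We also sharpen the guarantee for the refit predictor, and give a stacking rule whose guarantee against the prior-free baseline has no remainder.

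## 1 Introduction

Stacking combines learning algorithms with weights fitted to their out-of-fold (OOF) predictions (Wolpert, 1992; van der Laan et al., 2007). The Statsformer framework of Zhang et al. (2026) uses it to guard against unreliable priors, by stacking prior-informed learners together with prior-free ones. Their main theorem, which they call a statistical floor, concerns convex Lipschitz losses and bounded predictions. It states that the fitted weights come within a constant multiple of

$$\sqrt{K\log(LK/\delta)/n} \tag{1}$$

of the best convex combination. A prior whose benefit is smaller than (1) is invisible to this guarantee.

Aggregation theory suggests that more is true for curved losses. For a fixed dictionary, squared loss and $m$ validation points, the optimal remainder is

$$\psi^{\rm C}_m(L)=\begin{cases}L/m,&L\le\sqrt m,\\ \sqrt{\log(eL/\sqrt m)/m},&L>\sqrt m\end{cases}$$

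(Tsybakov, 2003), and empirical risk minimization attains it (Lecué, 2013). Puchkin and Zhivotovskiy (2023) obtain the rate $L/m$ for general strongly convex Lipschitz losses. These results apply to a single validation split.

For cross-validation, the standard fast-rate inequalities multiply the oracle's excess over the Bayes risk by a factor $1+a$, and their remainder grows as $a\to0$ (van der Vaart et al., 2006; Lecué and Mitchell, 2012; see also Hasson et al., 2023). When the library is misspecified, optimizing over $a$ again gives a rate no better than $n^{-1/2}$.

The obstacle is that the best weight vector depends on every fold, since each fold trains the models that the other folds validate. One therefore cannot condition on the oracle and localize around it. We localize around all weight vectors at once and determine the cost of doing so. Our contributions are the following.

- ***Fast rates for unmodified stacking.*** Theorem 2 improves (1) with no new assumption, and improves it polynomially under curvature. For scalar or smooth curved losses it gives $\psi^{\rm C}_{n/K}(L)$ with leading constant one. The base learners need not be stable or well specified.

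- ***A matching lower bound.*** Theorem 3 shows that the general bound of Theorem 2 is optimal among all OOF meta-learners, up to a universal constant. The minimax rate exceeds the classical rate of convex aggregation by a logarithmic factor.

- ***Stronger guarantees in deployment.*** We replace the refit gap of Zhang et al. by a smaller quantity that can be of second order. We also remove the remainder from the comparison with the prior-free baseline.

## 2 Preliminaries: Out-of-Fold Stacking and Curvature

**Out-of-fold stacking.** The data $(x_i,y_i)_{i\le n}$ are i.i.d. from $P$. They are divided into $K$ fixed folds of arbitrary sizes $n_k\ge1$, and $m=n/K$. There are $L\ge2$ learners, and $f_l^{(-k)}$ is learner $l$ trained without fold $k$. For $\pi$ in the simplex $\Delta^{L-1}$, write $f^{(-k)}_\pi=\sum_l\pi_lf_l^{(-k)}$. With $k(i)$ the fold of observation $i$, define

$$\hat R_{\rm CV}(\pi)=\frac1n\sum_{i=1}^n\ell\big(f_\pi^{(-k(i))}(x_i),y_i\big),\qquad R_{\rm CF}(\pi)=\sum_{k=1}^K\frac{n_k}n\,\mathbb E\,\ell\big(f_\pi^{(-k)}(X),Y\big).$$

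The expectation is over a fresh point $(X,Y)$ only. Stacking selects $\hat\pi\in\arg\min\hat R_{\rm CV}$. As in Zhang et al., we study

$$\mathcal E(\pi)=R_{\rm CF}(\pi)-\min_{\Delta^{L-1}}R_{\rm CF}.$$

**Standing assumptions.** Predictions lie in the Euclidean ball of radius $B$ in $\mathbb R^q$. The loss $\ell(\cdot,y)$ is convex and $L_\ell$-Lipschitz on this ball, and $\mathbb E|\ell(0,Y)|<\infty$. We rescale so that $B=L_\ell=1$; in the original units, every remainder is multiplied by $L_\ell B$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Curvature.** We compare weight vectors through their predictions:

$$\rho^2(\pi,\pi')=\sum_k\frac{n_k}n\,\mathbb E\big\|f_\pi^{(-k)}(X)-f_{\pi'}^{(-k)}(X)\big\|^2\le4 .$$

The problem has *curvature* $\lambda\in[0,1]$ if, almost surely, some minimizer $\pi^*$ of $R_{\rm CF}$ satisfies

$$\mathcal E(\pi)\ge\tfrac\lambda2\rho^2(\pi,\pi^*)\quad\text{for all }\pi. \tag{2}$$

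Every problem has curvature $0$. Condition (2) holds if $\ell(\cdot,y)$ is $\lambda$-strongly convex, or if merely $u\mapsto\mathbb E[\ell(u,Y)\mid X]$ is. Squared loss with $|Y|\le B$ has $\lambda=1/2$. Logistic loss has $\lambda>0$, and so does quantile loss when the conditional density is bounded below on the prediction range.

**Regular losses.** We call the loss *regular* if $q=1$, in which case we set $\omega=1$. We also call it regular if $q$ is arbitrary and $\nabla\ell(\cdot,y)$ is $\kappa$-Lipschitz for all $y$, in which case we set $\omega=\log(e+\kappa)$.

## 3 The Localized Validation Framework

We measure the complexity of the library by

$$\Psi(t)=\min_{j\in\{1,2,\dots\}}\Big\{\log M_j+\frac tj\Big\},\qquad M_j=\binom{L+j-1}{j}.$$

This function is concave and nondecreasing, and $\Psi(t)\le\log L+t$. Lemma 2 in the appendix shows that

$$\Psi(t)\asymp\begin{cases}\sqrt{t\log(eL/\sqrt t)},&\log(eL)\le t\le L^2,\\ L\log(e\sqrt t/L),&t\ge L^2.\end{cases} \tag{3}$$

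For regular losses, put $\Psi^\circ(t)=\min\{\Psi(t),\omega L\}$.

Our first result says that cross-validation compares nearby weight vectors more accurately than distant ones. It requires no curvature.

**Theorem 1 (Localized Validation).** *Let $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $\pi,\pi'\in\Delta^{L-1}$ satisfy*

$$\Big|[R_{\rm CF}(\pi)-R_{\rm CF}(\pi')]-[\hat R_{\rm CV}(\pi)-\hat R_{\rm CV}(\pi')]\Big|\le\eta\rho^2(\pi,\pi')+\tau_\eta,$$

*where*

$$\tau_\eta=C\,\frac{\Psi(\eta^2m)+\log(1/\delta)}{\eta m}.$$

*For regular losses, $\Psi$ may be replaced by $\Psi^\circ$.*

*Proof.* See Appendix B.1.

Both arguments may depend on the whole sample, so we may take $\pi'=\pi^*$.

## 4 The Improved Floor: Oracle Guarantee

**Theorem 2 (Oracle Guarantee for Out-of-Fold Stacking).** *Suppose that the problem has curvature $\lambda\in[0,1]$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

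$$R_{\rm CF}(\hat\pi)\le\min_{\pi\in\Delta^{L-1}}R_{\rm CF}(\pi)+C\psi,$$

*where*

$$\psi=\min\Big\{1,\ \sqrt{\frac{\log(L/\delta)}m},\ \frac{\Psi(\lambda^2m)+\log(1/\delta)}{\lambda m}\Big\}. \tag{4}$$

*The last entry is infinite if $\lambda=0$. For regular losses, $\Psi$ may be replaced by $\Psi^\circ$.*

*Proof.* See Appendix B.2.

The estimator does not need to know $\lambda$ or $\delta$. At $\lambda=0$, the theorem removes $K$ from the logarithm in (1) and allows unbalanced folds. For a regular loss with $\lambda>0$ and $\log(eL)\le m$, it gives

$$\mathcal E(\hat\pi)\le\frac{C}{\lambda}\Big(\omega\,\psi^{\rm C}_{n/K}(L)+\frac{K\log(1/\delta)}n\Big). \tag{5}$$

This covers the squared and logistic losses used by Statsformer. For fixed $K$ and $L$, the remainder falls from order $n^{-1/2}$ to order $n^{-1}$. For squared loss and bounded $K$, the term $\psi^{\rm C}_{n/K}(L)$ is optimal. This follows from the fixed-dictionary lower bound (Tsybakov, 2003; Lecué, 2013, eq. (1.2)), applied to learners that ignore their training data.

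We turn to the predictor that is deployed. Let $\hat f_l$ be learner $l$ refit on all the data, again with values in the unit ball. Let $R_{\rm refit}(\pi)$ be the risk of $\sum_l\pi_l\hat f_l$, and put $D=R_{\rm refit}-R_{\rm CF}$. The refit guarantee of Zhang et al. pays $2\sup|D|$. We pay only

$$\Delta_\lambda=\sup_{\pi,\pi'}\Big\{D(\pi)-D(\pi')-\tfrac\lambda4\rho^2(\pi,\pi')\Big\}\le2\sup|D|.$$

**Corollary 1 (Deployed Predictors).** *On the event of Theorem 2, the fold average $\sum_k(n_k/n)f^{(-k)}_{\hat\pi}$ has risk at most $\min R_{\rm CF}+C\psi$, and*

$$R_{\rm refit}(\hat\pi)\le\min R_{\rm refit}+C\psi+\Delta_\lambda .$$

*Suppose further that $\lambda>0$, that $\nabla\ell(\cdot,y)$ is $\kappa$-Lipschitz, that $\|\hat f_l-f_l^{(-k)}\|_{L_2(P)}\le\varepsilon$ for all $k,l$, and that $\rho(\pi,\pi')\ge\chi\|\pi-\pi'\|_1$ for some $\chi>0$ and all $\pi,\pi'$. Then $\Delta_\lambda\le(1+\kappa)^2\varepsilon^2/(\lambda\chi^2)$.*

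A threshold on the validated gain protects any chosen baseline without slowing the fast rate.

**Corollary 2 (A Floor Without Remainder).** *Suppose that the curvature is $\lambda>0$, and put $\tau=\tau_{\lambda/8}$. Let $\hat\pi_0$ be any data-dependent weight vector, such as the stack of the prior-free learners. Set $\check\pi=\hat\pi$ if $\hat R_{\rm CV}(\hat\pi_0)-\hat R_{\rm CV}(\hat\pi)>4\tau$, and $\check\pi=\hat\pi_0$ otherwise. With probability at least $1-\delta$,*

$$R_{\rm CF}(\check\pi)\le\min\big\{R_{\rm CF}(\hat\pi_0),\ \min R_{\rm CF}+16\tau\big\}.$$

*Proofs.* See Appendix B.3.

## 5 The Limit of the Floor: Minimax Lower Bound

An *OOF meta-learner* is any rule, possibly randomized, that maps the OOF predictions, the labels and the fold assignments to a vector $\tilde\pi\in\Delta^{L-1}$. It may be designed with knowledge of the loss and of the learning algorithms.

**Theorem 3 (Optimality Among All Meta-Learners).** *Let $K\ge2$, $L\ge4$ and $\lambda\in[0,1/2]$, and let the folds be consecutive blocks of $m\ge1$ observations. Let $0<\delta\le c\min\{1,L/\log^2K\}$. There exist a dimension $q$, a $1$-Lipschitz and $\lambda$-strongly convex loss on the unit ball of $\mathbb R^q$, and $L$ deterministic learning algorithms, with the following property. For every OOF meta-learner there is a distribution $P$ under which*

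$$\Pr\big(\mathcal E(\tilde\pi)\ge c\psi\big)>\delta,$$

*where $\psi$ is given by (4).*

*Proof.* See Appendix B.4.

In this range of parameters, (4) is therefore the minimax rate. For fixed $\lambda>0$ and $\delta$, and for $L\le\sqrt m$, it is of order

$$\frac Lm\log\frac{e\sqrt m}L .$$

The logarithm is the price of sharing one weight vector across folds. To see this, minimize the empirical risk on a single fold. The main theorem of Puchkin and Zhivotovskiy (2023), applied with the Gram matrix of the predictions, bounds the excess over that fold's best combination by $C(L+\log(1/\delta))/(\lambda m)$. This holds for every $1$-Lipschitz, $\lambda$-strongly convex loss.

The construction for Theorem 3 uses a large prediction dimension. For stacking itself, three dimensions suffice to produce the logarithm, so regularity cannot be dropped from (5).

**Proposition 1 (The Logarithm in Dimension Three).** *For every $K\ge2$ and all sufficiently large $m$, there is a problem with $L=4$, $q=3$ and a $1$-Lipschitz, $\tfrac12$-strongly convex loss, in which $\mathcal E(\hat\pi)\ge c(\log m)/m$ with probability at least $c$.*

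*Proof.* See Appendix B.5.

## 6 Discussion and Conclusion

Ordinary out-of-fold stacking is minimax optimal over convex Lipschitz losses, and it adapts to their curvature. For the usual losses, adding an unreliable candidate to a small library raises the remainder by only $O(K/n)$. The dependence of the oracle on all folds costs nothing beyond the single-split rate for scalar or smooth losses, and costs a logarithmic factor in general.

The results have three limits. First, the learners in Theorem 3 are adversarial, and the meta-learner there does not see the raw features. Second, for regular losses we have shown optimality only for bounded $K$. Third, the guarantee for the refit predictor still involves a refit gap, although the guarantee for the fold average does not.

## References

- Bellec, P. (2019). Localized Gaussian width of M-convex hulls with applications to Lasso and convex aggregation. *Bernoulli* 25.
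- Blum, A., Kalai, A., Langford, J. (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford.
- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.
- Hasson, H., Maddix, D., Wang, Y., Gupta, G., Park, Y. (2023). Theoretical guarantees of learning ensembling strategies with applications to time series forecasting. *ICML*.
- Kearns, M., Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation* 11.
- Lecué, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli* 19.
- Lecué, G., Mitchell, C. (2012). Oracle inequalities for cross-validation type procedures. *Electron. J. Statist.* 6.
- Liang, T., Rakhlin, A., Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
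- Maillard, G., Arlot, S., Lerasle, M. (2021). Aggregated hold-out. *JMLR* 22.
- Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- Nachum, I., Urbanke, R., Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.
- Puchkin, N., Zhivotovskiy, N. (2023). Exploring local norms in exp-concave statistical learning. *COLT*.
- Ruan, F. (2024). On the uniform convergence of subdifferentials in stochastic optimization and learning. arXiv:2405.10289.
- Tian, L., Royset, J. (2025). Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.
- Tsybakov, A. (2003). Optimal rates of aggregation. *COLT*.
- van der Laan, M., Polley, E., Hubbard, A. (2007). Super learner. *Stat. Appl. Genet. Mol. Biol.* 6.
- van der Vaart, A., Dudoit, S., van der Laan, M. (2006). Oracle inequalities for multi-fold cross validation. *Statistics & Decisions* 24.
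- van der Vaart, A., Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wang, Z., et al. (2023). Super ensemble learning using the highly-adaptive-lasso. arXiv:2312.16953.
- Wolpert, D. (1992). Stacked generalization. *Neural Networks* 5.
- Zhang, E., Sagan, N., Tse, D., Zhang, F., Pilanci, M., Blanchet, J. (2026). Learning when to trust LLM priors: a validated framework for semantic prior integration. arXiv:2601.21410.

## Appendix A: Comparison to Prior Work

The table omits the dependence on $\delta$, curvature and smoothness.

| Result | Validation | Loss | Leading constant | Remainder |
|---|---|---|---|---|
| van der Laan et al. (2007) | $K$-fold | squared | $1+a$ | $\log(\text{grid size})/(am)$ |
| Lecué (2013) | one split | squared | $1$ | $\psi^{\rm C}_m(L)$ |
| Puchkin and Zhivotovskiy (2023) | one split | strongly convex | $1$ | $L/m$ |
| Zhang et al. (2026) | $K$-fold | convex | $1$ | $\sqrt{\log(LK)/m}$ |
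| **Theorems 2 and 3** | $K$-fold | convex, any curvature | $1$ | $\psi$, minimax |
| **Theorem 2** | $K$-fold | regular and curved | $1$ | $\psi^{\rm C}_m(L)$ |

Wang et al. (2023) also compare with a cross-fitted oracle. They use a nonparametric meta-learner and obtain an asymptotic rate of $n^{-2/3}$, up to logarithms. Aggregated hold-out (Maillard et al., 2021) selects separately on each split, so it does not produce a shared weight vector. Nachum et al. (2025) show that a factor $K$ can be necessary in the mean squared error of cross-validated risk estimation, which is a different question from the choice of weights.

Our proofs borrow several ideas.

- Offset symmetrization follows Liang et al. (2015) and Puchkin and Zhivotovskiy (2023). Combining folds by convexity goes back to Blum et al. (1999).
- The net in Lemma 1 is Maurey's, as used by Lecué (2013). Inequality (6) is a version of the width bound of Bellec (2019).
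- Ruan (2024) controls subgradients of scalar convex losses by VC arguments. Tian and Royset (2025) show that uniform convergence of subgradients can fail from dimension two on.
- The maximum of hinge functions in Theorem 3 adapts Feldman (2016). The coordination between folds uses the folklore modular-sum strategy for hat-guessing games. It is related to the parity examples for cross-validation (Kearns and Ron, 1999).

## Appendix B: Deferred Proofs

### B.1 Proof of Theorem 1

Let $\sigma$ denote a vector of independent uniform signs of the appropriate length. We use four standard facts.

- **(F1)** If $\Gamma\subset\mathbb R^s$ lies in the centered ball of radius $\varrho$ and $V=\sup_{\gamma\in\Gamma}\langle\sigma,\gamma\rangle$, then $\log\mathbb Ee^{t(V-\mathbb EV)}\le Ct^2\varrho^2$ for $t\ge0$ (Boucheron et al., 2013, Chapter 6).
- **(F2)** In the same setting, $\mathbb EV\le C\int_0^{\varrho}\sqrt{\log N(\Gamma,\varepsilon)}\,d\varepsilon$, where $N$ is the Euclidean covering number (Dudley's inequality).
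- **(F3)** If $g_1,\dots,g_s$ are $G$-Lipschitz functions of Euclidean vectors and $U$ is bounded, then $\mathbb E\sup_{u\in U}\sum_i\sigma_ig_i(u_i)\le\sqrt2G\,\mathbb E\sup_{u\in U}\langle\sigma,u\rangle$ (Maurer, 2016).
- **(F4)** A $[-1,1]$-valued class of pseudo-dimension at most $L$ has $L_2(Q)$ covering numbers at most $(C/\varepsilon)^{CL}$, for every probability measure $Q$ and $\varepsilon\le1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

**Lemma 1 (Two-Point Offset Bound).** *Let $\mathbb B$ be the unit ball of $\mathbb R^q$, and let $T\subset\mathbb B^s$ be the convex hull of $L$ points. Let $\phi_1,\dots,\phi_s$ be convex and $1$-Lipschitz on $\mathbb B$. For $\eta\in(0,1]$, put $g_i(a,b)=\phi_i(a)-\phi_i(b)-\frac\eta2\|a-b\|^2$ and*

$$W=\sup_{u,v\in T}\Big\{\sum_i\sigma_ig_i(u_i,v_i)-\frac\eta2\|u-v\|^2\Big\}.$$

*Then $\log\mathbb Ee^{c\eta W}\le C\Psi(\eta^2s)$. If the $\phi_i$ are regular, then also $\log\mathbb Ee^{c\eta W}\le C\omega L$.*

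*Proof.* Each $g_i$ is $3$-Lipschitz in each argument, and $|g_i(a,b)|\le2\|a-b\|$.

*General losses.* Fix $j$ and put $r^2=s/j$. Let $T_j$ be the set of averages of $j$ of the $L$ points, with repetition allowed. Then $|T_j|\le M_j$.

For $u\in T$, average $j$ independent draws from the convex weights of $u$. This gives a random $\tilde u\in T_j$ with $\mathbb E\tilde u=u$ and $\mathbb E\|\tilde u-u\|^2\le r^2$. In particular, $T_j$ is an $r$-net of $T$.

If $\|u-u^0\|\le r$, then $\mathbb E\|\tilde u-u^0\|^2\le2r^2$. Averaging over $\tilde u$ therefore gives, for every $t>0$,

$$\langle\sigma,u-u^0\rangle\le\max_{w\in T_j}\Big\{\langle\sigma,w-u^0\rangle-\frac t2\|w-u^0\|^2\Big\}+tr^2 .$$

Each expression $Z$ in braces satisfies $\mathbb Ee^{tZ}\le1$, so the maximum has mean at most $(\log M_j)/t$. Optimizing over $t$ yields

$$\mathbb E\sup_{u\in T,\ \|u-u^0\|\le r}\langle\sigma,u\rangle\le2r\sqrt{\log M_j}. \tag{6}$$

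For $u^0,v^0\in T_j$, let $V(u^0,v^0)$ be the supremum of $\sum_i\sigma_ig_i(u_i,v_i)$ over $u,v\in T$ within distance $r$ of $u^0,v^0$ respectively. By (F3) and (6), its mean is at most $Cr\sqrt{\log M_j}$.

Write $d_0=\|u^0-v^0\|$. For such $u,v$, the vector $(g_i(u_i,v_i))_i$ has norm at most $2(d_0+2r)$, and $\|u-v\|^2\ge d_0^2/2-4r^2$. Hence (F1) gives

$$\mathbb Ee^{tW}\le\sum_{u^0,v^0\in T_j}\exp\Big\{Ctr\sqrt{\log M_j}+Ct^2(d_0^2+r^2)-\frac{t\eta}4d_0^2+2t\eta r^2\Big\}.$$

For $t=c\eta$ with $c$ small, the coefficient of $d_0^2$ is nonpositive. Thus $\log\mathbb Ee^{c\eta W}\le C(\log M_j+\eta^2s/j)$. Minimizing over $j$ proves the first claim.

*Regular losses.* Let $\phi_i'$ be the gradient. In the scalar case, let it be a nondecreasing version of the derivative with values in $[-1,1]$, and read $\kappa=0$ below. With $h=u-v$,

$$g_i(u_i,v_i)=\int_0^1\big\langle\phi_i'(v_i+th_i)-\tfrac\eta2h_i,\ h_i\big\rangle\,dt .$$

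Let $H=\operatorname{span}T$. It has dimension at most $L$, and we may assume that $H\ne\{0\}$. Define

$$\mathcal A=\big\{(\phi_i'(w_i)-\tfrac\eta2z_i)_i:\ w\in T,\ z\in T-T\big\},$$

$$\Gamma=\big\{(\langle\alpha_i,h_i\rangle)_i:\ \alpha\in\mathcal A,\ h\in H,\ \|h\|=1\big\}.$$

Put $\Lambda=\sup_{\gamma\in\Gamma}\langle\sigma,\gamma\rangle\ge0$. Since $v+th\in T$, the integral formula gives

$$W\le\sup_{x\ge0}\big(\Lambda x-\tfrac\eta2x^2\big)=\Lambda^2/(2\eta). \tag{7}$$

We claim that, for every probability measure $Q$ on $\{1,\dots,s\}$, the class $\mathcal A$ has $L_2(Q)$ covering numbers at most $(C(1+\kappa)/\varepsilon)^{CL}$.

The sets $T$ and $T-T$ lie in the ball of radius $2$ of $H$ for the norm $\max_i\|h_i\|$. By the volumetric bound, they have $\varepsilon$-nets of size at most $(1+4/\varepsilon)^L$ in that norm. This handles $z$, and it also handles $\phi'(w)$ in the smooth case.

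In the scalar case, by (F4), it suffices to show that $\{i\mapsto\phi_i'(w_i):w\in T\}$ has pseudo-dimension at most $L$. Suppose that a set $J$ of $L+1$ indices is shattered. Choose coefficients $(b_i)_{i\in J}$, not all zero, with $\sum_Jb_iw_i=0$ for all $w\in H$. Shattering provides $w,w'\in T$ such that $\phi_i'(w_i)>\phi_i'(w_i')$ when $b_i>0$, and $\phi_i'(w_i)<\phi_i'(w_i')$ when $b_i\le0$. By monotonicity, $\sum_Jb_i(w_i-w_i')>0$. This contradiction proves the claim.

To cover $\Gamma$, take an $\varepsilon$-net of the unit sphere of $H$ of size at most $(3/\varepsilon)^L$. For each net point $h^0$, cover $\mathcal A$ in $L_2(Q)$ with $Q(i)=\|h^0_i\|^2$. Since $\|\alpha_i\|\le2$,

$$\big\|(\langle\alpha_i,h_i\rangle-\langle\alpha^0_i,h^0_i\rangle)_i\big\|\le2\|h-h^0\|+\|\alpha-\alpha^0\|_{L_2(Q)} .$$

Hence $\log N(\Gamma,3\varepsilon)\le CL\log(C(1+\kappa)/\varepsilon)$. The set $\Gamma$ lies in the ball of radius $2$. So (F2) gives $(\mathbb E\Lambda)^2\le C\omega L$, and (F1) gives $\mathbb E\exp\{c(\Lambda-\mathbb E\Lambda)_+^2\}\le2$. The second claim follows from (7) and $\Lambda^2\le2(\mathbb E\Lambda)^2+2(\Lambda-\mathbb E\Lambda)_+^2$. ∎

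*Proof of Theorem 1.* Fix a fold $k$ and condition on the predictors trained without it. Let $P_k$ be the empirical measure of the fold. For a pair $(\pi,\pi')$, define the functions

$$J=\ell(f^{(-k)}_\pi(x),y)-\ell(f^{(-k)}_{\pi'}(x),y),\qquad S=\|f^{(-k)}_\pi(x)-f^{(-k)}_{\pi'}(x)\|^2,$$

and put $G=J-\frac\eta2S$. Set

$$Z_k=n_k\sup_{\pi,\pi'}\big\{(P-P_k)J-\eta PS\big\}=n_k\sup_{\pi,\pi'}\big\{(P-P_k)G-\tfrac\eta2(P+P_k)S\big\}.$$

Let $t>0$. By Jensen's inequality, replacing $P$ by the empirical measure of an independent copy of the fold can only increase $\mathbb Ee^{tZ_k}$. Swapping an observation with its copy changes the sign of their contribution to the $G$ term and leaves the $S$ term unchanged. We may therefore insert random signs.

Splitting the supremum between the two samples and applying the Cauchy–Schwarz inequality gives $\mathbb Ee^{tZ_k}\le\mathbb Ee^{2tW}$. Here $W$ is the variable of Lemma 1 for $\phi_i=\ell(\cdot,y_i)$, with $T$ the convex hull of the $L$ prediction vectors on the fold. Consequently,

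$$\log\mathbb Ee^{c\eta Z_k}\le C\Psi(\eta^2n_k).$$

The right side is deterministic, so this bound also holds unconditionally. Hölder's inequality and the concavity of $\Psi$ now give

$$\log\mathbb E\exp\Big(\frac{c\eta}K\sum_kZ_k\Big)\le\frac CK\sum_k\Psi(\eta^2n_k)\le C\Psi(\eta^2m).$$

By Markov's inequality, $n^{-1}\sum_kZ_k\le\tau_\eta$ with probability at least $1-\delta$. This is the asserted inequality without the absolute value, and exchanging $\pi$ and $\pi'$ gives the other sign. The same argument applies to $\Psi^\circ$, which is also concave. ∎

### B.2 Proof of Theorem 2

The three entries in (4) are deterministic, so it suffices to prove each bound separately. The first holds because $\mathcal E\le2$.

Apply Theorem 1 to $(\hat\pi,\pi^*)$. Since $\hat R_{\rm CV}(\hat\pi)\le\hat R_{\rm CV}(\pi^*)$,

$$\mathcal E(\hat\pi)\le\eta\rho^2(\hat\pi,\pi^*)+\tau_\eta .$$

If the second entry is at most one, take it as $\eta$, and use $\rho^2\le4$ and $\Psi(t)\le\log L+t$. For the third entry, take $\eta=\lambda/4$. By (2), the term $\eta\rho^2(\hat\pi,\pi^*)$ is then at most $\mathcal E(\hat\pi)/2$ and can be absorbed into the left side. ∎

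### B.3 Proofs of Corollaries 1 and 2

By (2) and the triangle inequality,

$$\tfrac\lambda4\rho^2(\pi,\pi')\le\mathcal E(\pi)+\mathcal E(\pi'). \tag{8}$$

*Corollary 1.* The claim about the fold average is Jensen's inequality. For any $\pi'$, the definition of $\Delta_\lambda$ and (8) give

$$R_{\rm refit}(\hat\pi)-R_{\rm refit}(\pi')\le\mathcal E(\hat\pi)-\mathcal E(\pi')+\tfrac\lambda4\rho^2(\hat\pi,\pi')+\Delta_\lambda\le2\mathcal E(\hat\pi)+\Delta_\lambda .$$

Under the further assumptions, write $\hat f_\pi=\sum_l\pi_l\hat f_l$. The $l$th partial derivative of $D$ is a weighted average over $k$ of

$$\mathbb E\big[\langle\nabla\ell(\hat f_\pi,Y),\hat f_l\rangle-\langle\nabla\ell(f^{(-k)}_\pi,Y),f_l^{(-k)}\rangle\big].$$

Each such term has absolute value at most $(1+\kappa)\varepsilon$. Hence $D(\pi)-D(\pi')\le(1+\kappa)\varepsilon\rho(\pi,\pi')/\chi$. Subtracting $\lambda\rho^2/4$ and maximizing over $\rho$ gives the bound on $\Delta_\lambda$. ∎

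*Corollary 2.* Put $e=\mathcal E(\hat\pi)$, $e_0=\mathcal E(\hat\pi_0)$ and $g=\hat R_{\rm CV}(\hat\pi_0)-\hat R_{\rm CV}(\hat\pi)$. On the event of Theorem 1 with $\eta=\lambda/8$, inequality (8) gives

$$e\le2\tau,\qquad|e_0-e-g|\le\tfrac12(e_0+e)+\tau .$$

If $g>4\tau$, then $\frac32e_0\ge g-\tau>3\tau$, so $e\le2\tau<e_0$. If $g\le4\tau$, then $\frac12e_0\le g+\frac32e+\tau\le8\tau$. The claim holds in both cases. ∎

### B.4 Proof of Theorem 3

The loss will have many small hinges, each governed by an unknown sign. Each fold is uninformative about some hinge. The learners for one group of folds align these hinges, and the learners for the other folds move the optimum to the common hinge.

Fix an integer $j\ge1$, to be chosen in Step 6.

**Step 1: the loss.** Let $d=\lfloor L/2\rfloor$. Let $v_1,\dots,v_L$ be the vectors $\pm e_1,\dots,\pm e_d\in\mathbb R^d$, together with $0$ if $L$ is odd. Then $v(\pi)=\sum_l\pi_lv_l$ ranges over the $\ell_1$ unit ball.

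Put $r=j^{-1/2}/128$. Lemma 3 below provides $\bar s\in[r,1/16]$ and unit vectors $w_0,\dots,w_{N-1}\in\mathbb R^d$ such that

$$\|\bar sw_b\|_1\le1,\qquad\bar s\langle w_b,w_{b'}\rangle\le\bar s-r\ \ (b\ne b'),\qquad N\ge d,\qquad\log N\ge c\log M_j. \tag{9}$$

For $S\subset\{0,\dots,N-1\}$, define

$$\phi_S(v)=\max_{b\in S}\big(\langle w_b,v\rangle-\bar s+r\big)_+,\qquad\phi_\emptyset=0 .$$

This function is convex, nonnegative and $1$-Lipschitz, and it vanishes at $0$. For every $b$,

$$\phi_S(v)\ge\mathbf 1\{b\in S\}\big(\langle w_b,v\rangle-\bar s+r\big). \tag{10}$$

Equality holds when $v=sw_b$ with $s\in[\bar s-r,\bar s]$, because all the other hinges vanish there by (9).

A prediction $u$ has one scalar coordinate $u_0$ and one block $u_S\in\mathbb R^d$ for each $S$. Define

$$\ell(u,y)=\tfrac\lambda2\|u\|^2+\tfrac14u_0+\tfrac1{16}\max_S\phi_S(u_S).$$

This loss is $\lambda$-strongly convex and $1$-Lipschitz on the unit ball.

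Put $s_0=\bar s-r/2$. For $\alpha\in[1/4,3/4]$ and $\gamma\in[0,1]$, let

$$F(s)=\alpha\Big[\frac\lambda2s^2+\frac{s-\bar s+r}{32}\Big]+(1-\alpha)\Big[\frac\lambda2\gamma^2s^2-\frac{\gamma s}4\Big].$$

At $\gamma=0$ we have $F'(s_0)>0$. At $\gamma=1$ we have $F'(s_0)\le\frac1{32}+\frac3{128}-\frac1{16}<0$. Fix $\gamma=\gamma(\alpha)$ so that $F'(s_0)=0$. Then

$$0\le F(s)-F(s_0)\le\tfrac\lambda2(s-s_0)^2. \tag{11}$$

**Step 2: the distributions.** Consider the probability that a $\mathrm{Bin}(K,\frac12)$ variable is odd and lies in $[K/4,3K/4]$. It is positive for each $K\ge2$ and tends to $1/2$, so it is at least a universal constant $c_1>0$. Put

$$N'=\lfloor c_1/(16\delta)\rfloor,\qquad A=NN',\qquad\beta^2=\min\Big\{\frac14,\frac{\log A}{8m}\Big\}.$$

The condition on $\delta$, together with $N\ge d\ge L/3$, ensures that $N'\ge\max\{16,\delta^{-1/2}\}$ and $A\ge\log^2K$. We identify $\mathbb Z_A$ with $\{0,\dots,A-1\}$.

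For $\theta\in\{\pm1\}^N$, the distribution $P_\theta$ has $Y=0$ and $X=(\theta,\xi,U,a_0,\zeta)$. The following components are independent:

- signs $\xi_a$, $a\in\mathbb Z_A$, each with mean $\beta$;
- variables $U_a$, $a\in\mathbb Z_A$, each uniform on $[0,1]$;
- a uniform element $a_0\in\mathbb Z_A$, and a fair bit $\zeta$.

In a fold, *column* $a$ is the vector $\boldsymbol\xi_a\in\{\pm1\}^m$ of the observed values of $\xi_a$. Let $Q$ be its probability mass function. Using the values of $U,a_0,\zeta$ from the fold's first observation, we make three definitions.

- Column $a$ is *neutral* if $U_a\le Q(-\boldsymbol\xi_a)/Q(\boldsymbol\xi_a)$.
- The fold's *address* is its first neutral column in cyclic order from $a_0$, or $a_0$ if there is none.
- The fold is *marked* if $\zeta=1$.

We have $\Pr(\boldsymbol\xi_a=z,\ a\text{ neutral})=\min\{Q(z),Q(-z)\}$. Thus a column conditioned to be neutral has a law that is symmetric under $z\mapsto-z$. By the Cauchy–Schwarz inequality,

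$$\Pr(a\text{ neutral})\ge\frac12\Big(\sum_z\sqrt{Q(z)Q(-z)}\Big)^2=\frac12(1-\beta^2)^m\ge\frac12A^{-1/4}\ge A^{-1/2}.$$

A fold therefore has no neutral column with probability at most $e^{-\sqrt A}\le1/K$. Given that it has one, its address is uniform on $\mathbb Z_A$, by cyclic symmetry.

**Step 3: the learners.** Learner $l$ cuts its training sample into $K-1$ consecutive blocks of size $m$. These are the training folds. It computes the number $\nu$ of marked blocks and the sum $t\in\mathbb Z_A$ of their addresses. At a point $x$, it predicts as follows, with all unspecified coordinates equal to zero.

- If $\nu$ is even, it sets $u_{S(x)}=v_l$, where $S(x)=\{b<N:\theta_b\xi_{b-t}=1\}$.
- If $\nu$ is odd, $\nu/K\in[1/4,3/4]$ and $t<N$, it sets $u_0=-\gamma(\nu/K)\langle w_t,v_l\rangle$.
- Otherwise it predicts $0$.

The algorithms read $\theta$ from $x$, so the same algorithms serve for every $P_\theta$. All predictions lie in the unit ball.

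Let $\alpha K$ be the number of marked folds in the whole sample, and let $b^*\in\mathbb Z_A$ be the sum of their addresses. Let $\mathcal G$ be the event that $\alpha K$ is odd, $\alpha\in[1/4,3/4]$, every fold has a neutral column, and $b^*<N$. Given the first three conditions, $b^*$ is uniform on $\mathbb Z_A$. Hence

$$\Pr(\mathcal G)\ge c_1(1-1/K)^K/N'\ge c_1/(4N')\ge4\delta. \tag{12}$$

**Step 4: the risk on $\mathcal G$.** Omitting a marked fold leaves $\nu$ even, so the first rule applies. A fresh point then has $b^*\in S(X)$ with probability $(1+\theta_{b^*}\beta)/2$. Omitting an unmarked fold leaves $\nu=\alpha K$ and $t=b^*$, so the second rule applies.

Write $s(\pi)=\langle w_{b^*},v(\pi)\rangle$. By (10) and $\|v(\pi)\|^2\ge s(\pi)^2$,

$$R_{\rm CF}(\pi)\ge F(s(\pi))+\frac{\alpha\beta\theta_{b^*}}{32}\big(s(\pi)-\bar s+r\big). \tag{13}$$

Equality holds when $v(\pi)=sw_{b^*}$ with $|s-s_0|\le r/2$. By (9), each such point equals $v(\pi)$ for some $\pi$.

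Suppose that $\theta_{b^*}(s(\pi)-s_0)\ge0$. Compare $\pi$ with the point $(s_0-\theta_{b^*}x)w_{b^*}$, where $x=\min\{r/2,\beta/(128\lambda)\}$. By (11) and (13),

$$\mathcal E(\pi)\ge\frac{\beta x}{128}-\frac\lambda2x^2\ge\frac{\beta x}{256}\ge c\min\{\beta r,\ \beta^2/\lambda\}. \tag{14}$$

**Step 5: the sign is hidden.** Draw $\theta$ uniformly. Condition on all marks, starting points $a_0$ and neutrality indicators. These determine the addresses, $b^*$ and $\mathcal G$, and we suppose that $\mathcal G$ holds. Under this conditioning, $\theta$ and the $KA$ columns are still independent.

Now change the sign of $\theta_{b^*}$ and, in every marked fold, the sign of the addressed column. These columns are neutral, so the change preserves the conditional law.

It also preserves every OOF prediction. Omitting a marked fold with address $a$ gives $t=b^*-a$. On that fold, $\theta_{b^*}$ and $\xi_a$ thus enter $S(x)$ only through their product. The predictions on unmarked folds depend only on the variables we conditioned on.

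It follows that $\theta_{b^*}$ is conditionally a uniform sign, independent of the meta-learner's input. Hence $\theta_{b^*}(s(\tilde\pi)-s_0)\ge0$ with conditional probability at least $1/2$. By (12), the bound (14) holds for $\tilde\pi$ with probability at least $2\delta$ on average over $\theta$. The same is therefore true for some fixed $\theta$.

**Step 6: the choice of $j$.** Put $h_j=\log M_j+\log(1/\delta)$ and $\beta_j^2=\min\{1,h_j/m\}$. Since $\log A\ge ch_j$, the bound (14) is at least

$$c\min\{\beta_j/\sqrt j,\ \beta_j^2/\lambda\}.$$

If $\beta_1\ge\lambda$, take $j=1$. The minimum is then $\beta_1\ge\psi$.

Otherwise, take the smallest $j\ge2$ with $j\beta_j^2\ge\lambda^2$. The minimum is then at least $\lambda/j$. Minimality gives $\beta_{j-1}^2<\lambda^2/(j-1)\le1$, so $h_{j-1}/m=\beta_{j-1}^2$. Therefore

$$\psi\le\frac{h_{j-1}}{\lambda m}+\frac\lambda{j-1}\le\frac{2\lambda}{j-1}\le\frac{4\lambda}j .$$

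In both cases, (14) is at least $c\psi$. ∎

### B.5 Proof of Proposition 1

Repeat the preceding construction with $d=2$, $\lambda=1/2$, $\theta\equiv1$, $N'=1$ and $A=N=\lfloor m^{1/8}\rfloor$. Let $O$ be the rotation of the plane by $2\pi/N$. Take

$$w_b=O^be_1,\qquad\bar s=\tfrac1{16},\qquad r=\bar s\big(1-\cos(2\pi/N)\big).$$

The two geometric conditions in (9) hold. For large $m$, we have $A\ge\max\{16,\log^2K\}$, $\beta^2\asymp(\log m)/m$ and $r\ge cm^{-1/4}\ge\beta$. In particular, $\Pr(\mathcal G)\ge c_1/4$.

Now let the label be the set $Y=\{a:\xi_a=1\}$. For $u=(u_0,u')\in\mathbb R\times\mathbb R^2$, use the loss

$$\ell(u,y)=\tfrac14\|u\|^2+\tfrac14u_0+\tfrac1{16}\phi_y(u').$$

When $\nu$ is even, learner $l$ now predicts $(0,O^{-t}v_l)$. The other rules are unchanged. Since $\phi_Y(O^{-t}v)=\phi_{S(X)}(v)$, every loss value is the same as before. Thus (13) and (14) hold on $\mathcal G$.

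By (10), inequality (13) and its equality case also hold for $\hat R_{\rm CV}$, with $\beta\theta_{b^*}$ replaced by the average $\bar\xi$ of the entries in the addressed columns of the marked folds. Given $\mathcal G$, this average is symmetric, so $\bar\xi\le0$ with probability at least $1/2$.

In that case, because $F$ is strictly convex, every $\pi$ with $s(\pi)<s_0$ has larger empirical risk than a weight vector with $v(\pi)=s_0w_{b^*}$. Hence $s(\hat\pi)\ge s_0$, and (14) gives $\mathcal E(\hat\pi)\ge c\beta^2$. ∎

### B.6 Additional Deferred Lemmas

**Lemma 2 (Order of the Complexity).** *The estimates (3) hold with universal constants.*

*Proof.* We use the elementary bounds

$$j\log\Big(1+\frac{L-1}j\Big)\le\log M_j\le j\log\frac{e(L+j)}j,$$

$$(L-1)\log\Big(1+\frac j{L-1}\Big)\le\log M_j\le L\log\frac{e(L+j)}L.$$

Both lower bounds increase with $j$. Put $a=\sqrt t$.

Suppose first that $a\ge L$. The choice $j=\lceil a^2/L\rceil$ gives the upper bound. For the lower bound, if $j\le a$, then $t/j\ge a\ge L\log(ea/L)$. If $j>a$, then $\log M_j\ge\frac L2\log(1+a/L)\ge cL\log(ea/L)$.

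Suppose next that $\log(eL)\le a^2\le L^2$, and put $u=\log(eL/a)\in[1,a^2]$. The choice $j=\lceil a/\sqrt u\rceil\le\min\{L,2a/\sqrt u\}$ gives $\Psi(t)\le Ca\sqrt u$. For the lower bound, if $j\le a/\sqrt u$, then $t/j\ge a\sqrt u$. Otherwise, $\log M_j\ge(a/\sqrt u)\log(1+L/(2a))\ge ca\sqrt u$. ∎

**Lemma 3 (Separated Directions).** *Let $L\ge4$, $d=\lfloor L/2\rfloor$, $j\ge1$ and $r=j^{-1/2}/128$. There exist $\bar s\in[r,1/16]$ and unit vectors $w_0,\dots,w_{N-1}\in\mathbb R^d$ satisfying (9).*

*Proof.* Suppose that $j\le d$. Take $j$ disjoint groups of $\lfloor d/j\rfloor$ coordinates. Choosing one signed basis vector from each group, summing, and dividing by $\sqrt j$ gives a unit vector with $\ell_1$ norm $\sqrt j$. These vectors correspond to words of length $j$ over an alphabet of size $p=2\lfloor d/j\rfloor\ge\max\{2,d/j\}$.

Select words greedily so that any two agree in fewer than $3j/4$ positions. By the Chernoff bound, with $\mathrm{kl}$ the binary relative entropy, the number selected satisfies

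$$\log N\ge-\log\Pr\big(\mathrm{Bin}(j,1/p)\ge3j/4\big)\ge j\,\mathrm{kl}(3/4,1/p)\ge cj\log p\ge c\log M_j .$$

Distinct selected vectors have inner product at most $3/4$. So $\bar s=j^{-1/2}/16$ satisfies the two geometric conditions.

Suppose that $j>d$. Put $\varepsilon=\frac12(d/j)^{1/4}$, and take a maximal $\varepsilon$-separated subset of the unit sphere. A spherical cap of Euclidean radius $\varepsilon\le1/2$ has normalized measure at most $\varepsilon^{d-1}$. Therefore

$$\log N\ge(d-1)\log(1/\varepsilon)\ge c\log M_j .$$

Distinct points have inner product at most $1-\varepsilon^2/2$. With $\bar s=d^{-1/2}/16$, we have $\bar s\varepsilon^2/2=r$ and $\|\bar sw_b\|_1\le1$.

In either case, if $N<d$, replace the family by $e_1,\dots,e_d$ and take $\bar s=1/16$. This increases $N$ and preserves the other conditions. ∎
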